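# Submodular Minimax Optimization with Arbitrarily Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular minimax optimization has so far been studied in the case in which the minimization player and the maximization player each move once. We study the full game, in which the players take turns deciding the elements of a set for any number of rounds, and the payoff is a non-negative submodular function of the final set. We give a polynomial time $(4+\varepsilon)$-approximation algorithm for this game. Neither the ratio nor the exponent of the running time depends on the number of rounds. The ratio improves to the optimal $2+\varepsilon$ when the function is symmetric or the number of rounds is constant, and the maximization player can always efficiently secure half of the value. Our main tool is a structure theorem for the case in which the opponent plays at random: there is a $(1+\varepsilon)$-optimal policy in which every decision depends on only a constant number of observations. This also yields a polynomial time approximation scheme for multistage stochastic submodular minimization with an unbounded number of stages.

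## 1 Introduction

Submodular functions model cuts, coverage, diversity and the energies of many graphical models. They are tractable in both directions: they can be minimized exactly [11], and non-negative ones can be maximized up to a factor of $2$ [3]. This makes them natural payoff functions for robust decision problems, where one party minimizes and the other maximizes.

Mualem, Elenberg, Feldman and Karbasi [15] began the systematic study of such problems. For a non-negative submodular function $f$ and unconstrained players, they obtained a $(2+\varepsilon)$-approximation for $\max_Y\min_X f(X\cup Y)$ and a $(4+\varepsilon)$-approximation for $\min_X\max_Y f(X\cup Y)$. In both problems, one player commits to a whole set and the other responds.

Decisions are often made over time, however. Suppose that the vertices of a graph are labeled one by one, some by us and some by an opponent, and that we pay for the resulting cut. The relevant quantity is then
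$$\min_{X_1}\max_{Y_1}\min_{X_2}\max_{Y_2}\cdots f(X_1\cup Y_1\cup X_2\cup Y_2\cup\cdots).$$
The order of the moves matters greatly. For the cut function of a single edge, the min-max value is $1$ and the max-min value is $0$. One can try to apply the methods of [15] round after round, but each round of the maximization player then costs another factor of $4$, and each round adds a level of nested computation. Both the ratio and the running time become exponential in the number of rounds.

In this paper we show that neither loss is necessary. The ratio of $4+\varepsilon$ can be obtained in polynomial time for every order of moves.

### 1.1 Our theoretical contribution

The ground set is $\mathcal N=[n]=\{1,\dots,n\}$. It is partitioned into the set $\mathcal N_1$ of the minimization player (Min) and the set $\mathcal N_2$ of the maximization player (Max). The function $f\colon 2^{\mathcal N}\to\mathbb R_{\ge0}$ is submodular ("jointly-submodular" in [15]) and is given by a value oracle. It is *symmetric* if $f(S)=f(\mathcal N\setminus S)$ for all $S$.

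**The game.** For $t=1,\dots,n$, the owner of $t$ sees all earlier decisions and decides whether $t$ joins a set $S$. The payoff is $f(S)$, and $\tau$ denotes its value under optimal play. A *round* is a maximal interval of elements with the same owner.

We adopt the standard of [15], which asks for both a value and a solution. A *$c$-approximation algorithm* outputs a number $v$ and a deterministic polynomial time strategy for Min. With probability at least $2/3$, the strategy must guarantee a payoff of at most $v$ against every play of Max, and $v\le c\tau$ must hold. Note that the first condition implies $\tau\le v$.

**Optimization against nature.** Here Max is replaced with a random set $R\subseteq\mathcal N_2$ that contains each $j$ independently with a known probability $p_j$. Each $u\in\mathcal N_1$ has a *view* $V_u\subseteq\mathcal N_2$. We identify sets with their characteristic vectors. A *policy* is a function $\sigma\colon\{0,1\}^{\mathcal N_2}\to\{0,1\}^{\mathcal N}$ such that

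- $\sigma_j(y)=y_j$ for every $j\in\mathcal N_2$, and
- $\sigma_u$ depends only on the coordinates in $V_u$ for every $u\in\mathcal N_1$.

Its cost is $C(\sigma)=\mathbb E[f(\sigma(R))]$, and $\rho$ denotes the minimum cost of a policy. The views $V_u=\mathcal N_2\cap[u-1]$ give multistage stochastic submodular minimization. General views also capture teams of agents holding different information. A policy is *$d$-local* if every $\sigma_u$ depends on at most $d$ coordinates.

**Table 1: Our results.** The numbers $\varepsilon,\eta>0$ are arbitrary constants.

| Problem | Assumptions | Result proved |
|---|---|---|
| The game | none | $(4+\varepsilon)$-approximation (Thm. 3.1) |
| The game | $f$ is symmetric | $(2+\varepsilon)$-approximation (Thm. 3.1) |
| The game | constant number of rounds | $(2+\varepsilon)$-approximation (Thm. 3.2) |
| Strategy for Max | none | expected payoff at least $\tau/2$ (Thm. 3.3) |
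| Against nature | any views, $p_j\in[\eta,1-\eta]$ | $(1+\varepsilon)$-approximation by an $O(1)$-local policy (Thms. 2.1 and 2.2) |

Every factor of $2$ in the table is optimal. Feige, Mirrokni and Vondrák [7] showed that a $(2-\varepsilon)$-approximation for maximizing a non-negative symmetric submodular function requires exponentially many queries. Their proof uses indistinguishable functions, so it applies also to estimating the maximum. This is the case $\mathcal N_1=\varnothing$ of our game. Joint submodularity is also needed: if $f$ is only submodular for each player separately, then already the max-min problem has no finite approximation ratio unless $NP\subseteq BPP$ [15].

Two limitations should be stated. For general $f$ and unboundedly many rounds, we do not determine where between $2$ and $4$ the best ratio lies. In addition, the exponent of our running time is a very large constant.

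We write $S+u$ for $S\cup\{u\}$ and $f(u\mid S)$ for $f(S+u)-f(S)$. We use two standard facts freely: submodular functions can be minimized in polynomial time [11], and minimizing a submodular function over some of its coordinates leaves a submodular function of the others (see, e.g., [15]). Finally, submodularity and non-negativity imply
$$\max\{f(S\cup T),\,f(S\cap T)\}\le f(S)+f(T).\tag{1}$$

### 1.2 Related work

**Submodular optimization.** A uniformly random set gives a $4$-approximation for unconstrained maximization, and a $2$-approximation for symmetric functions [7]. Section 3.1 contains an online version of these bounds. The optimal ratio of $2$ is attained by the double greedy algorithm of Buchbinder et al. [3]. Theorem 3.3 is a direct adaptation of their analysis. Theorem 3.2 uses a fractional double greedy with a balancing rule similar to that of Niazadeh, Roughgarden and Wang [18].

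**Alternating quantifiers.** Quantified 2-CNF formulas can be evaluated in polynomial time [1], whereas maximizing the number of satisfied clauses of a quantified 3-CNF formula is PSPACE-hard to approximate within some constant [5]. Different multi-round robust models were studied for covering problems [12] and for monotone submodular maximization under deletions [20]. We know of no earlier constant ratio for the game considered here with an unbounded number of rounds.

**Multistage stochastic optimization.** Classical sampling methods take time exponential in the number of stages (see, e.g., [19]). Recent on-the-fly gradient methods avoid this dependence for packing problems [4] and for convex programs [21]. They allow correlated inputs, but their errors are additive and depend on the scale of the data. Our guarantee is multiplicative, even though $f$ may take values arbitrarily larger than $\rho$.

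**Juntas.** Boolean functions of small total influence are close to functions of few variables [9], and so are bounded submodular functions [8]. These results concern the average error of a single function. They do not apply here, because an optimal decision can be far from every such function (it can be a majority), and a rare disagreement between two decisions can be arbitrarily expensive. Our proof borrows two other ideas: monotone shifting [13, 10], in the sorting form used for grids in [6], and random self-correction [2].

## 2 Results for optimization against nature

Throughout this section, $\eta\in(0,1/2]$ and $p_j\in[\eta,1-\eta]$ for all $j$. A policy is *monotone* if all its coordinates are non-decreasing functions. Our first theorem says that a bounded amount of information per decision suffices.

**Theorem 2.1.** *For every $\varepsilon\in(0,1]$ there is a number $d=\exp\big(O((\varepsilon\eta)^{-2}\log\frac1{\varepsilon\eta})\big)$, independent of $n$, $f$ and the views, such that some monotone $d$-local policy has cost at most $(1+\varepsilon)\rho$.*

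The proof applies the same two operations to all the decisions simultaneously, and neither operation increases the cost. The first ensures that an observation with a small *average* effect on a decision has a small effect in *every* scenario. The second removes all small effects. See Section 2.1.

There are only polynomially many functions of $d$ coordinates, so we can optimize over their mixtures by convex programming. This leads to the next theorem, proved in Section 2.2.

**Theorem 2.2.** *For all constants $\varepsilon,\eta>0$, there is a polynomial time algorithm that outputs an $O(1)$-local policy $\sigma$ and a number $v$ such that $C(\sigma)\le v\le(1+\varepsilon)\rho$ with probability at least $0.9$.*

### 2.1 Proof of Theorem 2.1

The Lovász extension of $f$ is
$$\hat f(a)=\int_0^1 f(\{u: a_u>\theta\})\,d\theta\qquad(a\in[0,1]^{\mathcal N}).$$
It agrees with $f$ on sets, and it is convex [14].

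By a *map* we mean any function $x\colon\{0,1\}^{\mathcal N_2}\to[0,1]^{\mathcal N}$. Its cost is $C(x)=\mathbb E[\hat f(x(R))]$. A *fractional policy* is a map obeying the two conditions in the definition of a policy. For a real function $h$ on $\{0,1\}^{\mathcal N_2}$, let $\partial_jh(y)$ be the value of $h$ with $y_j$ set to $1$ minus its value with $y_j$ set to $0$. Let $I_j(h)=\mathbb E|\partial_jh(R)|$.

We fix the parameters
$$\delta=\frac\varepsilon8,\qquad q=\Big\lceil\frac4{\eta\delta}\Big\rceil,\qquad k=\Big\lceil\frac1{(\eta\delta)^2}\Big\rceil,\qquad d=\Big\lceil\frac{q^{2k}}{2\eta\delta^2}\Big\rceil,$$
and prove the following more explicit statement.

**Proposition 2.3.** *Let $x$ be a monotone fractional policy. For $u\in\mathcal N_1$, let $J_u(x)=\{j: I_j(x_u)>\delta q^{-k}\}$. Then $J_u(x)\subseteq V_u$ and $|J_u(x)|\le d$. Moreover, there is a monotone policy $\sigma$ with $C(\sigma)\le(1+\varepsilon)C(x)$ in which each $\sigma_u$ depends only on $J_u(x)$.*

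We start with a known inequality, called translation submodularity in [16]. Below, $\wedge$ and $\vee$ are the coordinate-wise minimum and maximum, and a scalar added to a vector is added to every coordinate.

**Lemma 2.4.** *For all $a,b\in[0,1]^{\mathcal N}$ and $\lambda\in[0,1]$,*
$$\hat f(b\wedge(a+\lambda))+\hat f(a\vee(b-\lambda))\le\hat f(a)+\hat f(b).$$

*Proof.* Let $A_\theta=\{u:a_u>\theta\}$ and $B_\theta=\{u:b_u>\theta\}$. The left side equals
$$\int_0^\lambda f(B_\theta)\,d\theta+\int_\lambda^1\big[f(B_\theta\cap A_{\theta-\lambda})+f(B_\theta\cup A_{\theta-\lambda})\big]d\theta+\int_{1-\lambda}^1f(A_\theta)\,d\theta .$$
By submodularity, the middle integrand is at most $f(B_\theta)+f(A_{\theta-\lambda})$. ∎

The next lemma removes small effects.

**Lemma 2.5.** *For every map $x$ and $\lambda\in[0,1]$, there is a map $x'$ with the following properties.*

1. *$C(x')\le C(x)$.*
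2. *For all $u\in\mathcal N$ and $j\in\mathcal N_2$, we have $0\le\partial_jx'_u\le\max\{0,\ \max_y\partial_jx_u(y)-\lambda\}$ everywhere.*
3. *If $x_u$ is a non-decreasing function of a single coordinate, then $|x'_u-x_u|\le\lambda$ everywhere.*

*Proof.* For each $j\in\mathcal N_2$ we define an operator $T_j$ on maps. Fix all the input coordinates except $y_j$, and let $a$ and $b$ be the values of the map at $y_j=0$ and $y_j=1$. The operator replaces them with
$$a'=(1-p_j)\,a+p_j\big(b\wedge(a+\lambda)\big),\qquad b'=p_j\,b+(1-p_j)\big(a\vee(b-\lambda)\big).\tag{2}$$
Both vectors lie in $[0,1]^{\mathcal N}$. We obtain $x'$ by applying every $T_j$ once, in any order.

By convexity and then Lemma 2.4,
$$\begin{aligned}(1-p_j)\hat f(a')+p_j\hat f(b')&\le(1-p_j)^2\hat f(a)+p_j^2\hat f(b)+p_j(1-p_j)\big[\hat f(a)+\hat f(b)\big]\\&=(1-p_j)\hat f(a)+p_j\hat f(b).\end{aligned}$$
Averaging over the other coordinates shows that $T_j$ does not increase the cost. This proves the first property.

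The operator $T_j$ acts on each function $x_u$ separately. Writing $c=\min\{b_u-a_u,\lambda\}$, we have
$$a'_u=a_u+p_jc,\qquad b'_u=b_u-(1-p_j)c.\tag{3}$$
Hence $T_j$ replaces $\partial_jx_u$ with $\max\{0,\partial_jx_u-\lambda\}$.

Consider now $i\ne j$, and let $h^0$ and $h^1$ be the restrictions of $x_u$ to $y_i=0$ and $y_i=1$. By (2), $T_j$ preserves the pointwise order of functions and commutes with adding a constant. Therefore, for constants $\alpha$ and $\beta$,
$$h^0+\alpha\le h^1\le h^0+\beta\quad\Longrightarrow\quad T_jh^0+\alpha\le T_jh^1\le T_jh^0+\beta.$$
So $T_j$ preserves all uniform upper and lower bounds on $\partial_ix_u$, and the second property follows.

Finally, suppose $x_u$ is a non-decreasing function of $y_j$ alone. By (3), the operators $T_i$ with $i\ne j$ do not change it, and $T_j$ changes it by at most $c\in[0,\lambda]$. ∎

Lemma 2.5 removes only effects that are small everywhere, while we control only average effects. The following lemma bridges this gap, and it is the heart of the proof. It evaluates $x$ on a grid of random scenarios and sorts the results. The sorted array contains a solution for a new scenario that is independent of each scenario on the grid.

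**Lemma 2.6.** *For every fractional policy $x$, there is a map $x'$ with the following properties.*

1. *$C(x')\le C(x)$.*
2. *For every $j\in\mathcal N_2$, the function $x'_j$ depends only on $y_j$, and $|x'_j(y)-y_j|\le\delta$.*
3. *For all $u\in\mathcal N_1$ and $j\in\mathcal N_2$, we have $|\partial_jx'_u|\le q^kI_j(x_u)$ everywhere.*

*Proof.* Let $\Gamma=\{0,\dots,q-1\}^k$. Choose independently and uniformly a point $s\in\Gamma$ and, for each $j\in\mathcal N_2$, a direction $\pi_j\in[k]$ and an offset $\zeta_j\in[0,1)$. For $z\in\Gamma$, define $W^z\in\{0,1\}^{\mathcal N_2}$ by
$$W^z_j=1\iff\big(\zeta_j+z_{\pi_j}/q\big)\bmod 1<p_j .$$
For every fixed $z$ and $\pi$, the randomness of $\zeta$ alone makes $W^z$ distributed like $R$.

*Sorting.* Start with the array of vectors $(x(W^z))_{z\in\Gamma}$. For $i=1,\dots,k$ in turn, consider every line of $\Gamma$ in direction $i$. For each $u\in\mathcal N$ separately, sort the $q$ values of coordinate $u$ on this line into non-increasing order. Call the final array $(Z^z)_{z\in\Gamma}$.

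A line can be sorted by the fixed sequence of comparisons of bubble sort. Each comparison replaces two vectors $a,b$ with $a\vee b,\ a\wedge b$. By Lemma 2.4 with $\lambda=0$, this does not increase the sum of $\hat f$ over the array. Since $s$ is uniform and independent of the array,
$$\mathbb E[\hat f(Z^s)]\le q^{-k}\sum_{z\in\Gamma}\mathbb E[\hat f(x(W^z))]=C(x).\tag{4}$$

*The new scenario.* Let $j\in\mathcal N_2$. Coordinate $j$ of the initial array is $W^z_j$, which depends on $z$ only through $z_{\pi_j}$. Thus, only the sorting in direction $\pi_j$ affects it. Each line in this direction contains $m_j$ ones, where $m_j\in\{\lfloor qp_j\rfloor,\lceil qp_j\rceil\}$ is determined by $\zeta_j$. Hence
$$Z^s_j=\mathbf 1[s_{\pi_j}<m_j].\tag{5}$$
Let $Y'_j=\mathbf 1[s_{\pi_j}<\lfloor qp_j\rfloor]$. Then $\Pr[Z^s_j\ne Y'_j]\le1/q$.

Given $s$, the bits $Y'_j$ are independent. The conditional mean $\beta_j$ of $Y'_j$ is the fraction of the $k$ entries of $s$ that are smaller than $\lfloor qp_j\rfloor$. This fraction has expectation $\lfloor qp_j\rfloor/q$ and variance at most $1/(4k)$, so
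$$\mathbb E|\beta_j-p_j|\le\frac1q+\frac1{2\sqrt k}.$$

We correct each $Y'_j$ to a bit $Y_j$, using fresh independent randomness. If $\beta_j>p_j$, we turn a one into a zero with probability $(\beta_j-p_j)/\beta_j$. If $\beta_j<p_j$, we turn a zero into a one with probability $(p_j-\beta_j)/(1-\beta_j)$. Given $s$, the pairs $(\pi_j,Y_j)$ are independent, $Y_j$ has mean $p_j$, and $Y_j\ne Y'_j$ with probability $|\beta_j-p_j|$. Therefore, $Y$ is distributed like $R$, it is independent of $s$, and
$$\Pr[Z^s_j\ne Y_j]\le\frac2q+\frac1{2\sqrt k}\le\eta\delta.\tag{6}$$
We also obtain the following description of the conditional distribution.

> (∗) Given $Y=y$, the point $s$ is uniform. Given also $s$, the directions $\pi_j$ are independent, and the distribution of $\pi_j$ depends only on $s$ and $y_j$. The offsets $\zeta$ remain uniform and independent of $(s,\pi)$.

*The map.* Define $x'(y)=\mathbb E[Z^s\mid Y=y]$. The first property follows from (4) and Jensen's inequality.

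By (5) and (∗), $x'_j$ depends only on $y_j$. Since $\Pr[Y_j=y_j]\ge\eta$, Inequality (6) gives
$$|x'_j(y)-y_j|=\Pr[Z^s_j\ne Y_j\mid Y_j=y_j]\le\delta,$$
which is the second property.

For the third property, let $y$ and $\tilde y$ differ only in coordinate $j$. By (∗), we can couple the two conditional distributions so that they share $s$, $\zeta$ and all the directions except $\pi_j$. For every $z$, the resulting scenarios $W^z$ and $\tilde W^z$ agree outside coordinate $j$, and their common part is distributed like the corresponding part of $R$. Thus,
$$\mathbb E|x_u(W^z)-x_u(\tilde W^z)|\le I_j(x_u).$$
Sorting does not increase the largest entry-wise difference between two arrays. Consequently,
$$|x'_u(y)-x'_u(\tilde y)|\le\mathbb E\Big[\max_{z\in\Gamma}|x_u(W^z)-x_u(\tilde W^z)|\Big]\le q^kI_j(x_u).\qquad∎$$

*Proof of Proposition 2.3.* If $j\notin V_u$, then $I_j(x_u)=0$, so $J_u(x)\subseteq V_u$. The random variables $\phi_j=(R_j-p_j)/\sqrt{p_j(1-p_j)}$ are orthonormal and have mean zero. Since $x_u$ is monotone, $\mathbb E[x_u(R)\phi_j]=\sqrt{p_j(1-p_j)}\,I_j(x_u)$. By Bessel's inequality,
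$$\frac\eta2\sum_jI_j(x_u)^2\le\operatorname{Var}[x_u(R)]\le\frac14,$$
which implies $|J_u(x)|\le d$.

Apply Lemma 2.6 to $x$, and then apply Lemma 2.5 with $\lambda=\delta$ to the result. We get a monotone map $x''$ with $C(x'')\le C(x)$.

Let $u\in\mathcal N_1$ and $j\notin J_u(x)$. After the first step, the effect of $y_j$ on coordinate $u$ is at most $\delta$ everywhere, so after the second step it is zero. Hence $x''_u$ depends only on $J_u(x)$.

Let $j\in\mathcal N_2$. After the first step, coordinate $j$ is a function of $y_j$ that lies within $\delta$ of $y_j$, and so it is non-decreasing. Hence $|x''_j(y)-y_j|\le2\delta$.

It follows that for every $\theta\in(2\delta,1-2\delta)$, the function $\sigma^\theta(y)=\{u:x''_u(y)>\theta\}$ is a monotone policy with the required dependencies. Since $\int_0^1C(\sigma^\theta)\,d\theta=C(x'')$ and $f\ge0$, one of these policies has cost at most $C(x)/(1-4\delta)\le(1+\varepsilon)C(x)$. ∎

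*Proof of Theorem 2.1.* Applying Lemma 2.5 with $\lambda=0$ to an optimal policy gives a monotone fractional policy of cost at most $\rho$. The theorem follows by applying Proposition 2.3 to it. ∎

### 2.2 Proof of Theorem 2.2

We assume $\varepsilon\le1/4$ and keep the parameters of Section 2.1. We write $C_g$ for the cost with respect to an objective function $g$.

The remaining obstacle is that $f$ may take values far larger than $\rho$, which makes sampling unreliable. We first show that local policies do not suffer from this problem.

Add two dummy symbols: $\top$, which is regarded as belonging to every set, and $\bot$, which belongs to none. For distinct $u\in\mathcal N+\top$ and $w\in\mathcal N+\bot$, a set $S$ *separates* $(u,w)$ if $u\in S$ and $w\notin S$. Let $\kappa(u,w)$ be the minimum of $f$ over the sets separating $(u,w)$. These numbers can be computed in polynomial time. For a policy $\sigma$, let $K(\sigma)$ be the largest $\kappa(u,w)$ over the pairs separated by at least one set $\sigma(y)$. Finally, let $\Lambda=(n+1)^2\eta^{-2d}$.

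**Lemma 2.7.** *For every non-negative submodular $f$ and every $d$-local policy $\sigma$,*
$$\eta^{2d}K(\sigma)\le C_f(\sigma)\le\max_yf(\sigma(y))\le(n+1)^2K(\sigma).$$
*In particular, $f(\sigma(y))\le\Lambda\cdot C_f(\sigma)$ for all $y$.*

*Proof.* The event that $\sigma(R)$ separates a given pair depends on at most $2d$ coordinates. If this event is possible, its probability is therefore at least $\eta^{2d}$. This proves the first inequality, and the second is trivial.

Let $T_{u,w}$ be a set attaining $\kappa(u,w)$. Every set $S$ obeys
$$S=\bigcup_{u\in S+\top}\ \bigcap_{w\in(\mathcal N\setminus S)+\bot}T_{u,w}.$$
By (1), $f(S)$ is at most the sum of $\kappa(u,w)$ over the pairs that $S$ separates. There are at most $(n+1)^2$ such pairs. ∎

During the optimization we replace $f$ with
$$f_M(S)=\min_{T\subseteq\mathcal N}\big[f(T)+M\cdot|S\triangle T|\big]$$
for a suitable $M>0$. The expression in brackets is submodular in the pair $(S,T)$, which gives the following.

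**Observation 2.8.** *The function $f_M$ is non-negative and submodular, and it can be evaluated in polynomial time. It obeys $f_M\le f$, and its marginal values lie in $[-M,M]$. If $f_M(S)<M$, then $f_M(S)=f(S)$.*

Suppose that for each $u\in\mathcal N_1$ we have a non-empty list $\mathcal H_u$ of Boolean functions, each depending on at most $d$ coordinates of $V_u$. A *mixture* is a fractional policy in which each $x_u$ is a convex combination $\sum_{h\in\mathcal H_u}\alpha_{u,h}h$.

**Lemma 2.9.** *Let $H=\sum_u|\mathcal H_u|$ and $\Delta>0$. In time polynomial in $n$, $H$ and $M/\Delta$, one can find a mixture that, with probability at least $0.99$, minimizes $C_{f_M}$ among all mixtures up to an additive error of $\Delta$.*

*Proof.* The cost is convex in $\alpha$, and $\alpha$ ranges over a product of simplices of diameter $D\le\sqrt{2n}$. Sample $R$ and compute the standard subgradient $\nabla$ of $\hat f_M$ at $x(R)$, whose entries are marginal values of $f_M$ [14]. The vector with entries $\nabla_u\cdot h(R)$ is an unbiased estimate of a subgradient of the cost, and its norm is at most $B=M\sqrt H$.

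After $T$ steps, the projected stochastic subgradient method with averaging has expected error $O(DB/\sqrt T)$ [17]. By Markov's inequality, $T=O(nHM^2/\Delta^2)$ steps suffice. ∎

If all the numbers $\kappa(u,w)$ are zero, then $f\equiv0$ by the proof of Lemma 2.7, and there is nothing to do. Otherwise, we use Algorithm 1.

> **Algorithm 1: Finding a Local Policy**
>
> 1. For every positive value $K$ among the numbers $\kappa(u,w)$:
>    - (a) Let $M=3\Lambda(n+1)^2K$ and $\Delta=\varepsilon\eta^{2d}K$.
>    - (b) Apply Lemma 2.9, where $\mathcal H_u$ consists of all monotone Boolean functions of at most $d$ coordinates of $V_u$. Call the result $x$.
>    - (c) Apply Lemma 2.9, where $\mathcal H_u$ consists of all Boolean functions of the coordinates $J_u(x)$. Call the result $x'$.
>    - (d) Add to a list of candidates all the policies $y\mapsto\{u:x'_u(y)>\theta\}$ for $\theta\in[0,1)$.
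> 2. Estimate the cost $C_f$ of every candidate up to a factor of $1\pm\varepsilon$.
> 3. Return the candidate with the smallest estimate, and this estimate divided by $1-\varepsilon$.

*Proof of Theorem 2.2.* We first bound the running time. Each list $\mathcal H_u$ has size at most $(n+1)^d2^{2^d}$, and $M/\Delta=O(n^4)$. The mixture $x$ is monotone, and $I_j(x_u)=\sum_h\alpha_{u,h}I_j(h)$ can be computed exactly. By Proposition 2.3, $|J_u(x)|\le d$. Hence Step 1(d) produces at most $n2^d+1$ distinct candidates, all of them $d$-local. By Lemma 2.7 and Hoeffding's inequality, polynomially many samples make all the estimates of Step 2 accurate with probability at least $0.99$.

Let $\sigma^*$ be the policy given by Theorem 2.1. If $K(\sigma^*)>0$, consider the iteration with $K=K(\sigma^*)$. Otherwise, consider the iteration with the smallest $K$. In both cases, $C_f(\sigma^*)\le(n+1)^2K$. Assume that both calls to Lemma 2.9 in this iteration succeed, and let $g=f_M$.

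The policy $\sigma^*$ is a feasible mixture in Step 1(b), so $C_g(x)\le C_f(\sigma^*)+\Delta$. Proposition 2.3, applied to $g$, shows that Step 1(c) has a feasible mixture of cost at most $(1+\varepsilon)C_g(x)$. By averaging over $\theta$, some candidate $\sigma$ obeys
$$C_g(\sigma)\le C_g(x')\le(1+\varepsilon)C_f(\sigma^*)+3\Delta\le2(n+1)^2K.\tag{7}$$
Lemma 2.7, applied to $g$, now gives $g(\sigma(y))<M$ for all $y$. By Observation 2.8, $C_f(\sigma)=C_g(\sigma)$.

If $K=K(\sigma^*)$, then $\Delta\le\varepsilon C_f(\sigma^*)$ by Lemma 2.7, and (7) yields $C_f(\sigma)\le(1+4\varepsilon)(1+\varepsilon)\rho$.

If instead $K(\sigma^*)=0$, then $C_f(\sigma^*)=0$, and (7) yields $C_f(\sigma)<\eta^{2d}K$. By Lemma 2.7, $K(\sigma)<K$. As $K$ is the smallest positive value of $\kappa$, we get $K(\sigma)=0$, and thus $C_f(\sigma)=0$.

Therefore, with probability at least $0.97$, the returned number is at least the cost of the returned policy and at most $(1+O(\varepsilon))\rho$. Rescaling $\varepsilon$ completes the proof. ∎

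## 3 Results for alternating min max optimization

We now return to the game against an adversary. Our main result is the following.

**Theorem 3.1.** *For every constant $\varepsilon>0$, there is a polynomial time $(4+\varepsilon)$-approximation algorithm for the game with an arbitrary number of rounds. If $f$ is symmetric, the ratio improves to $2+\varepsilon$.*

The proof, given in Section 3.1, shows that Min can answer an adversary by combining four simulated games against fair coins. Theorem 2.2 supplies the policy for these games.

When the number of rounds is bounded, the optimal ratio can be obtained without symmetry. For this we replace the moves of Max with suitably biased coins, starting from the last move. See Section 3.2.

**Theorem 3.2.** *For every $\varepsilon\in(0,1]$, games with $r$ rounds have a $(2+\varepsilon)$-approximation algorithm. Both the algorithm and the strategy it outputs run in time $(n/\varepsilon)^{O(r)}$.*

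Our last theorem, proved in Section 3.3, settles the problem of the maximization player.

**Theorem 3.3.** *For an arbitrary number of rounds, Max has a randomized polynomial time strategy whose expected payoff is at least $\tau/2$ against every strategy of Min.*

### 3.1 Proof of Theorem 3.1

Consider optimization against nature with $p_j=1/2$ and $V_u=\mathcal N_2\cap[u-1]$. An optimal deterministic strategy of Min defines a policy whose payoff never exceeds $\tau$, so $\rho\le\tau$. Let $\sigma$ and $v'$ be the output of Theorem 2.2, and assume that $C(\sigma)\le v'\le(1+\varepsilon)\tau$.

Let $y\in\{0,1\}^{\mathcal N_2}$ denote the moves of Max. Immediately after seeing $y_j$, Min will choose an auxiliary bit $c_j$. We use $\oplus$ for coordinate-wise addition modulo $2$ and a bar for complementation.

**Lemma 3.4.** *Let $h(c)=f(\sigma(c))+f(\sigma(\bar c))$. However the bits $c_j$ are chosen, Min can play so that the payoff is at most $h(c)+h(c\oplus y)$. If $f$ is symmetric, the same holds with $h(c)=f(\sigma(c))$.*

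*Proof.* Min plays according to the set
$$S=\big(\sigma(c)\cap\sigma(\overline{c\oplus y})\big)\cup\big(\sigma(\bar c)\cap\sigma(c\oplus y)\big).$$
An element $j\in\mathcal N_2$ belongs to $S$ exactly when $c_j\ne(c\oplus y)_j$, that is, when $y_j=1$. So $S$ agrees with the moves of Max. Whether $u\in\mathcal N_1$ belongs to $S$ depends only on bits $c_j,y_j$ with $j<u$, so the play is legal. The bound on $f(S)$ follows from (1).

If $f$ is symmetric, Min plays according to $P\triangle Q$, where $P=\sigma(c)$ and $Q=\sigma(c\oplus y)$. This play is legal for the same reasons. By symmetry, (1) and submodularity,
$$\begin{aligned}2f(P\triangle Q)&=f(P\triangle Q)+f(\overline{P\triangle Q})\\&\le f(P\cap\bar Q)+f(\bar P\cap Q)+f(P\cap Q)+f(\bar P\cap\bar Q)\\&=f(P\cap\bar Q)+f(P\cup\bar Q)+f(P\cap Q)+f(P\cup Q)\\&\le2f(P)+2f(Q).\qquad∎\end{aligned}$$

*Proof of Theorem 3.1.* We choose the bits $c_j$ by the method of conditional expectations. Let $h_t(c)$ be the average of $h$ over all vectors that agree with $c$ on $\mathcal N_2\cap[t]$, and let
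$$\Psi_t=h_t(c)+h_t(c\oplus y).$$
Then $\Psi_n$ bounds the payoff. Moreover, $\Psi_0=4C(\sigma)$ in general, and $\Psi_0=2C(\sigma)$ in the symmetric case.

If $t\in\mathcal N_1$, then $\Psi_t=\Psi_{t-1}$. If $t\in\mathcal N_2$, then for either value of $y_t$, the average of $\Psi_t$ over the two choices of $c_t$ equals $\Psi_{t-1}$. Hence one choice gives $\Psi_t\le\Psi_{t-1}$.

To make this choice efficiently, the algorithm draws in advance a list of uniformly random vectors. It estimates $h_t(c)$ by completing the known prefix of $c$ with each vector of the list and averaging. By Lemma 2.7, $h$ takes values in $[0,2\Lambda C(\sigma)]$, where $\Lambda=O(n^2)$. There are fewer than $2^{n+1}$ prefixes. By Hoeffding's inequality and a union bound, a list of length $O(n^3\Lambda^2/\varepsilon^2)$ makes *all* the estimates accurate up to $\varepsilon C(\sigma)/(4n)$ with probability at least $0.99$.

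Once the list is fixed, Min deterministically chooses the bit $c_t$ that minimizes the estimate of $\Psi_t$. This guarantees $\Psi_t\le\Psi_{t-1}+\varepsilon C(\sigma)/n$ against every play. The payoff is thus at most $v=(4+\varepsilon)v'$, or $v=(2+\varepsilon)v'$ in the symmetric case. Since $v'\le(1+\varepsilon)\tau$, the theorem follows by rescaling $\varepsilon$. The success probability is at least $0.89$. ∎

### 3.2 Proof of Theorem 3.2

For a function $g$ on $2^{[t]}$, the *game $g$* is played on the first $t$ elements with payoff $g$. We define
$$\operatorname{lo}(g)=\min_{X\subseteq\mathcal N_1\cap[t]}g(X),\qquad\operatorname{hi}(g)=\min_{X\subseteq\mathcal N_1\cap[t]}g\big(X\cup(\mathcal N_2\cap[t])\big),$$
and $\Phi(g)=\frac12(\operatorname{lo}(g)+\operatorname{hi}(g))$. If $t\in\mathcal N_2$ and $z\in[0,1]$, then replacing the last move with a coin of bias $z$ gives the function
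$$g_z(S)=(1-z)g(S)+z\,g(S+t)\qquad(S\subseteq[t-1]).$$

**Lemma 3.5.** *Let $t\in\mathcal N_2$, let $g\colon2^{[t]}\to[0,G]$ be submodular, and let $1/\gamma$ be a positive integer. In time polynomial in $n$ and $1/\gamma$, one can find $z\in[0,1]$ with the following property. Every strategy of Min that guarantees $w$ in the game $g_z$ can be efficiently converted into a strategy that guarantees*
$$w+\Phi(g_z)-\Phi(g)+2\gamma G$$
*in the game $g$.*

*Proof.* For every $z\in\{0,\gamma,2\gamma,\dots,1\}$, find a set $P_z\subseteq\mathcal N_1$ with $g_z(P_z)=\operatorname{lo}(g_z)$ and a set $Q_z\supseteq\mathcal N_2\cap[t-1]$ with $g_z(Q_z)=\operatorname{hi}(g_z)$. By submodularity, their intersection and union are also minimizers of the respective problems, so we may assume $P_z\subseteq Q_z$. Let
$$a_z=g(t\mid P_z),\qquad b_z=-g(t\mid Q_z).$$
Submodularity gives $a_z+b_z\ge0$.

*The conversion.* Min simulates the given strategy, and instead of its outcome $S$ plays $S'=(S\cup P_z)\cap Q_z$. This is legal, and it does not change any move of Max. We have $g_z(S\cap P_z)\ge g_z(P_z)$ and $g_z(S\cup P_z\cup Q_z)\ge g_z(Q_z)$. Two applications of submodularity therefore give
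$$g_z(S')\le g_z(S\cup P_z)\le g_z(S)\le w.$$
Since $P_z\subseteq S'\subseteq Q_z$, we have $-b_z\le g(t\mid S')\le a_z$. Whichever way Max decides $t$, the payoff is thus at most $w+\ell_z$, where
$$\ell_z=\max\{(1-z)a_z,\ zb_z\}.$$

*The choice of $z$.* From $\operatorname{lo}(g)\le g(P_z)$ and $\operatorname{hi}(g)\le g(Q_z+t)$ we get
$$\operatorname{lo}(g_z)-\operatorname{lo}(g)\ge za_z,\qquad\operatorname{hi}(g_z)-\operatorname{hi}(g)\ge(1-z)b_z.\tag{8}$$
If $a_0\le0$, then $\ell_0=0$ and $\Phi(g_0)-\Phi(g)\ge b_0/2\ge0$, so $z=0$ works. Similarly, $z=1$ works if $b_1\le0$.

Otherwise, the inequality $(1-z)a_z>zb_z$ holds at $z=0$ and fails at $z=1$. Choose a grid point $z$ such that it holds at $z$ and fails at $z'=z+\gamma$. Let $a=a_z$ and $b=b_{z'}$. Then $\ell_z=(1-z)a$ and $\ell_{z'}=z'b$. Moreover,
$$a>z(a_z+b_z)\ge0,\qquad b\ge(1-z')(a_{z'}+b_{z'})\ge0.$$
The functions $g_z$ and $g_{z'}$ differ by at most $\gamma G$, and $a,b\le G$. So for both $\xi\in\{z,z'\}$, Inequality (8) and the AM-GM inequality give
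$$\begin{aligned}2\big(\Phi(g_\xi)-\Phi(g)\big)&\ge za+(1-z')b-\gamma G\\&\ge z'a+(1-z)b-3\gamma G\ \ge\ 2\sqrt{\ell_z\ell_{z'}}-3\gamma G.\end{aligned}$$
The point $\xi\in\{z,z'\}$ with the smaller value of $\ell_\xi$ has the required property. ∎

*Proof of Theorem 3.2.* Use Theorem 3.1 to find $v_0\in[\tau,5\tau]$. If $v_0=0$, we are done. Otherwise, let $M=4v_0$, $G=5nv_0$ and $\gamma=1/\lceil250n^2/\varepsilon\rceil$. Since the minimum of $f$ is at most $\tau$, the function $f_M$ takes values in $[0,G]$.

> **Algorithm 2: Backward Double Greedy**
>
> 1. Let $g^n=f_M$.
> 2. For $t=n,\dots,1$, let $e$ be the last element of the round containing $t$, and define $g^{t-1}$ on $2^{[t-1]}$ as follows.
>    - If $t\in\mathcal N_1$, let $g^{t-1}(S)=\min_{X\subseteq\{t,\dots,e\}}g^e(S\cup X)$.
>    - If $t\in\mathcal N_2$, let $p_t$ be the number given by Lemma 3.5 for $g^t$. Draw $m=\Theta(n/\gamma^2)$ fresh random sets $R_1,\dots,R_m\subseteq\{t,\dots,e\}$, each containing every $j$ independently with probability $p_j$. Let $g^{t-1}(S)=\frac1m\sum_ig^e(S\cup R_i)$.
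> 3. Return $v=2g^0(\varnothing)+6n\gamma G$.

All the functions $g^t$ are submodular and take values in $[0,G]$. Evaluating $g^{t-1}$ takes polynomially many evaluations of $g^e$. The recursion has depth $r$, so the total time is $(n/\varepsilon)^{O(r)}$.

For $t\in\mathcal N_1$, we have $g^{t-1}(S)=\min\{g^t(S),g^t(S+t)\}$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every sample average is within $\gamma G$ of its expectation for all $S$. In this event,
$$|g^{t-1}-(g^t)_{p_t}|\le2\gamma G\quad\text{everywhere, for all }t\in\mathcal N_2.\tag{9}$$

We show by induction on $t$ that Min can guarantee
$$w_t=2g^0(\varnothing)-\Phi(g^t)+6t\gamma G$$
in the game $g^t$. This holds for $t=0$ because $\Phi(g^0)=g^0(\varnothing)$.

If $t\in\mathcal N_1$, then $\Phi(g^t)=\Phi(g^{t-1})$, and Min extends the previous strategy with the better of the two moves. If $t\in\mathcal N_2$, then by (9) the previous strategy guarantees $w_{t-1}+2\gamma G$ in the game $(g^t)_{p_t}$. By Lemma 3.5 and (9) again, the converted strategy guarantees
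$$w_{t-1}+2\gamma G+\big(\Phi(g^{t-1})+2\gamma G\big)-\Phi(g^t)+2\gamma G=w_t.$$
Each strategy simulates its predecessor once, so the final strategy runs in time $(n/\varepsilon)^{O(r)}$. It guarantees $w_n\le v$ in the game $f_M$.

It remains to bound $v$. Replacing a move of Max with a coin cannot increase the value of a game. Hence the value of the game $g^{t-1}$ exceeds that of $g^t$ by at most $2\gamma G$. As $f_M\le f$, we get $g^0(\varnothing)\le\tau+2n\gamma G$, and so
$$v\le2\tau+10n\gamma G\le(2+\varepsilon)\tau<M.$$
By Observation 2.8, every outcome $S$ of the strategy obeys $f(S)=f_M(S)\le v$. The success probability is at least $0.88$. ∎

### 3.3 Proof of Theorem 3.3

For $S\subseteq[t]$, let $\tau_t(S)$ be the value of the game after the first $t$ moves have produced $S$. We compare it with two quantities that can be computed in polynomial time:
$$L_t(S)=\min_{X\subseteq\mathcal N_1\setminus[t]}f(S\cup X),\qquad U_t(S)=\min_{X\subseteq\mathcal N_1\setminus[t]}f\big(S\cup X\cup(\mathcal N_2\setminus[t])\big).$$
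They are the values obtained if Max rejects, or accepts, all of his remaining elements. When Max has to decide $t$ and the current set is $S\subseteq[t-1]$, he computes
$$a=L_t(S+t)-L_t(S),\qquad b=U_t(S)-U_t(S+t).$$

**Lemma 3.6.** *We have $-b\le\tau_t(S+t)-\tau_t(S)\le a$. In particular, $a+b\ge0$.*

*Proof.* Let $P=(S+t)\cup X$ attain $L_t(S+t)$. From position $S+t$, Min can simulate an optimal strategy for position $S$ and additionally accept the elements of $X$. If the simulated outcome is $T$, the real outcome is $T\cup P$. Since $f(T\cap P)\ge L_t(S)$,
$$f(T\cup P)\le f(T)+f(P)-f(T\cap P)\le\tau_t(S)+a.$$
This proves the upper bound.

For the lower bound, let $Q=S\cup X\cup(\mathcal N_2\setminus[t])$ attain $U_t(S)$. From position $S$, Min can simulate an optimal strategy for position $S+t$ and reject all the elements outside $Q$. If the simulated outcome is $T$, the real outcome is $T\cap Q$. Since $f(T\cup Q)\ge U_t(S+t)$,
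$$f(T\cap Q)\le f(T)+f(Q)-f(T\cup Q)\le\tau_t(S+t)+b.\qquad∎$$

*Proof of Theorem 3.3.* Max uses the rule of [3]. He rejects $t$ if $a\le0$, accepts it if $a>0\ge b$, and otherwise accepts it with probability $a/(a+b)$.

Let $S_t$ be the set after $t$ moves, and let
$$\Psi_t=\tau_t(S_t)+\tfrac12\big(L_t(S_t)+U_t(S_t)\big).$$
Then $\Psi_0\ge\tau$ and $\Psi_n=2f(S_n)$. It suffices to show that no move decreases $\Psi$ in expectation.

A move of Min cannot decrease any of the three terms, since each is the minimum of its two possible next values.

At a move of Max, accepting changes $L+U$ by $a$, and rejecting changes it by $b$. In the two deterministic cases, Lemma 3.6 shows that his move is optimal and that the change in $L+U$ is non-negative.

In the randomized case, at least one of the two moves is optimal. By Lemma 3.6, wrongly accepting loses at most $b$, and wrongly rejecting loses at most $a$. The expected loss in the first term is therefore at most $ab/(a+b)$. The expected gain in $\frac12(L+U)$ is $(a^2+b^2)/(2(a+b))$, which is at least as large. ∎

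## 4 Conclusion and future work

We have shown that unconstrained submodular minimax optimization remains approximable within a constant factor under any number of alternations. Against independent coins with probabilities bounded away from $0$ and $1$, it has an approximation scheme, because each decision needs only a constant number of observations.

The main open question is whether the ratio $2+\varepsilon$ can be obtained for all functions and any number of rounds. The proof of Theorem 3.2 shows that suitably biased coins always secure essentially half of the value. However, our method for finding the biases needs inverse polynomial accuracy, which Theorem 2.2 does not provide. It would also be interesting to improve the bound on $d$, to handle probabilities close to $0$ or $1$, and to allow the maximization player the constraints considered in [15].
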